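# Universality of Prompt Tuning: A Short Proof with One Token and One Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen transformer can be steered to a new task by a trainable prompt. Wang, Chauhan, Wang and Hsieh (2023) showed that this mechanism is universal: for each accuracy, one transformer of fixed width can be prompted to approximate every $L$-Lipschitz sequence-to-sequence function. Their proof and its later refinement depend on substantial theorems about contextual mappings. We give a self-contained proof in which the network only relabels entries, adds them up, and relabels them again. Both relabelings come from one short induction on the real line. The proof needs no hardmax network and no estimate on softmax. It gives the theorem with one prompt token, one active attention layer, one head of size one, and one hidden neuron per layer.

## 1 Introduction

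Prompt tuning adapts a pretrained model by training a few vectors placed before its input (Lester et al., 2021; Li and Liang, 2021). The weights do not move, so it is not clear how many different functions the method can reach. The main theorem of Wang et al. (2023, Theorem 1) says that, for a suitable transformer, it reaches every $L$-Lipschitz function up to a prescribed error. That transformer is narrow. Each layer has two heads of size one and four hidden neurons, and the tokens have no extra coordinates in which to store intermediate results.

How much machinery does this statement need? Up to the allowed error there are only finitely many targets, and a prompt can name one of them. The work lies in making a narrow network carry the name and the whole input to every position, and then look up the answer. We show that this takes very little.

Our contributions are the following.

- We show by a short induction that one-neuron residual layers can send disjoint intervals to arbitrary prescribed values (Lemma 2). This single fact quantizes the input, looks up the output, and bounds the network on all remaining inputs.
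- We apply it on either side of one summation to realize all quantized targets exactly (Lemma 3).
- We deduce the universality theorem for every token dimension, sequence length and $1\le p<\infty$. We use the original positional embedding and a subclass of the original architecture (Theorem 1).

The proof invokes no result from the literature.

## 2 Related Work

**Universality of Prompting.** Wang et al. (2023) index quantized functions by prompts, an idea that we keep. They obtain their network from Yun et al. (2020) in four stages: quantization, a contextual mapping built from hardmax "selective shifts", value mapping, and a passage from modified layers back to softmax and ReLU. Hu et al. (2025) prove the theorem with one single-head attention layer and four neurons per layer. They replace the selective shifts by a quantitative separation theorem for softmax, adapted from Kajitsuka and Sato (2024). These are the closest earlier proofs. In ours, quantization and value mapping are the same lemma, the contextual mapping is a sum, and the fourth stage is absent.

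Petrov et al. (2024), Nakada et al. (2025) and Hsu and Lai (2026) obtain rates in terms of prompt length. They use other architectures, without the width restrictions considered here.

**Attention as Summation.** Encoding a set as a sum of distinct digits comes from Deep Sets (Zaheer et al., 2017). The pattern "encode, sum, decode" is also known for transformers without prompts. Jiang et al. (2023) observe that two layers can imitate a Kolmogorov representation. Kajitsuka and Sato (2025) use uniform attention for memorization, and Jiao et al. (2025) derive approximation rates from column averaging. We borrow this pattern. Those constructions allow wider feed-forward blocks or larger tokens, as does the exact realization theorem of de Feo (2026). Here the pattern has to run in place and at fixed width, which Lemma 2 makes possible.

**Narrow Residual Networks.** Lin and Jegelka (2018) proved that residual networks with one neuron per block are universal; see also Zhou et al. (2026). The use of such blocks for translations, minima and maxima is theirs. Moving data one piece at a time, with a ReLU that vanishes on the rest, is familiar from the control of neural ODEs (Ruiz-Balet and Zuazua, 2023). Lemma 2 is a scalar statement in this spirit. Discarding thin gaps between grid cells is also standard (for example, Lu et al., 2021).

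## 3 Transformers and Prompt Tuning

### 3.1 Preliminaries

A sequence is a matrix whose columns are tokens in $\mathbb R^d$. We write $\mathbf 1\in\mathbb R^d$ for the all-ones vector, $\mathbf e_i$ for the $i$-th basis vector, $\sigma$ for softmax, and $\|\cdot\|_p$ for the entrywise norm. The architecture is that of Wang et al. (2023).

**Definition 1 (Attention).** With $h$ heads of size $s$, the attention of a token $\mathbf z$ to a sequence $\mathbf Z$ is

$$\mathtt{Att}(\mathbf z,\mathbf Z)=\sum_{i=1}^h \mathbf W_o^i\mathbf W_v^i\mathbf Z\;\sigma\big((\mathbf W_k^i\mathbf Z)^\top\mathbf W_q^i\mathbf z\big),$$

where $\mathbf W_q^i,\mathbf W_k^i,\mathbf W_v^i\in\mathbb R^{s\times d}$ and $\mathbf W_o^i\in\mathbb R^{d\times s}$.

**Definition 2 (Transformer).** A layer first replaces each column $\mathbf z$ of $\mathbf Z$ by $\mathbf z+\mathtt{Att}(\mathbf z,\mathbf Z)$. It then applies to each column the map

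$$\mathtt{MLP}(\mathbf z)=\mathbf z+\mathbf W_2\,\mathtt{ReLU}(\mathbf W_1\mathbf z+\mathbf b_1)+\mathbf b_2,$$

which has $r$ hidden neurons. A network in $\mathcal T^{h,s,r}$ adds the positional embedding $\mathbf E=[\mathbf 0,\ \mathbf 1,\ 2\cdot\mathbf 1,\ \dots]$ to its input and then applies finitely many layers.

This embedding is the one in Lemma 2 of Wang et al. (2023), and Section 5 shows that the theorem needs one. Padding with zero weights gives $\mathcal T^{1,1,1}\subset\mathcal T^{2,1,4}$.

**Prompt Tuning.** A prompt $\mathbf P\in\mathbb R^{d\times m_p}$ turns a network $g$ into the map $\mathbf X\mapsto g([\mathbf P,\mathbf X])_{:,m_p:}$ on $\mathbb R^{d\times m}$. The subscript deletes the first $m_p$ columns. When $m_p=1$, we call the prompt column $0$ and number the columns of $\mathbf X$ from $1$ to $m$, so that $\mathbf E_{ij}=j$.

## 4 Universality of Prompt Tuning with One Token

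Let $\mathcal F_L$ consist of the maps $f:[0,1]^{d\times m}\to[0,1]^{d\times m}$ satisfying $\|f(\mathbf X)-f(\mathbf X')\|_p\le L\|\mathbf X-\mathbf X'\|_p$. Errors are measured by

$$d_p(u,f)=\Big(\int_{[0,1]^{d\times m}}\|u(\mathbf X)-f(\mathbf X)\|_p^p\,d\mathbf X\Big)^{1/p}.$$

**Theorem 1.** *Fix $d,m\ge1$, $L\ge0$, $1\le p<\infty$ and $\epsilon>0$. There is a network $g\in\mathcal T^{1,1,1}\subset\mathcal T^{2,1,4}$ such that every $f\in\mathcal F_L$ has a prompt $\mathbf P\in[0,1)^{d\times1}$ with*

$$d_p\big(g([\mathbf P,\cdot])_{:,1:},\,f\big)\le\epsilon .$$

*Only one layer of $g$ has nonzero attention.*

Taking $m_p=1$ gives Theorem 1 of Wang et al. (2023). The proof has two steps. We replace $\mathcal F_L$ by finitely many tables, and then build one network that realizes them all.

**Reducing to Tables.** Let $N\ge2$ be an integer and put $\delta=1/N$. Consider the disjoint intervals

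$$I_a=[\,a\delta,\ (a+1)\delta-\delta^2\,]\subset[0,1),\qquad a=0,\dots,N-1 .$$

A *cell* is a set of the form $Q=\{\mathbf X:\mathbf X_{ij}\in I_{a_{ij}}\text{ for all }i,j\}$. A *table* $T$ assigns to each cell a matrix $T(Q)\in\{0,\delta,\dots,1\}^{d\times m}$. There are finitely many tables. A continuous map $u:[0,1]^{d\times m}\to[0,1]^{d\times m}$ *realizes* $T$ if it equals $T(Q)$ throughout each cell $Q$.

**Lemma 1.** *For each $f\in\mathcal F_L$ there is a table $T$ such that every $u$ realizing $T$ satisfies*

$$d_p(u,f)^p\le dm\,(L+1)^p\delta^p+(dm)^2\delta. \tag{1}$$

The table records rounded values of $f$. The two terms account for the cells and for the gaps between them (Appendix A.1).

**Realizing the Tables.** Call a map $t\mapsto t+v\,\mathtt{ReLU}(wt+b)+c$ of the real line a *step*, and call a finite composition of steps a *chain*. Layers with $h=s=r=1$ perform the following two operations exactly.

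- **(R) Apply a chain to every entry of row $i$, leaving the other rows unchanged.** Use one layer per step, with $\mathbf W_o=0$, $\mathbf W_1=w\mathbf e_i^\top$, $\mathbf b_1=b$, $\mathbf W_2=v\mathbf e_i$ and $\mathbf b_2=c\mathbf e_i$.
- **(S) Add to every entry the sum of all $d(m+1)$ entries.** Take $\mathbf W_q=\mathbf W_k=0$, so that every softmax weight is $1/(m+1)$. Take $\mathbf W_v=\mathbf 1^\top$, $\mathbf W_o=(m+1)\mathbf 1$, $\mathbf W_2=0$ and $\mathbf b_2=0$.

We need one fact about chains.

**Lemma 2.** *Let $J_1,\dots,J_n\subset\mathbb R$ be disjoint compact intervals, possibly single points, and let $y_1,\dots,y_n\in[0,1]$. There is a chain $\phi:\mathbb R\to[0,1]$ that equals $y_k$ on $J_k$ for every $k$.*

Once the intervals lie to the right of $[0,1]$, two steps send the rightmost one to its target and fix both $[0,1]$ and the other intervals. Appendix A.2 gives the induction.

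**Lemma 3.** *There are a network $g\in\mathcal T^{1,1,1}$, with only one nonzero attention layer, and prompts $\mathbf P_T\in[0,1)^{d\times1}$ such that $g([\mathbf P_T,\cdot])_{:,1:}$ realizes $T$ for every table $T$.*

Lemma 2 turns each entry into a digit $1$ in a decimal place reserved for its row and interval. Operation (S) then acts as in this example with $d=1$ and $m=2$:

$$[\,0.01,\ \ 0.00001,\ \ 0.0000001\,]\ \longmapsto\ [\,0.0200101,\ \ 0.0100201,\ \ 0.0100102\,].$$

In each resulting entry, the nonzero digits identify the table and the cell, and the digit $2$ identifies the position. A second use of Lemma 2 writes the answer. Appendix A.3 gives the full proof.

**Proof of Theorem 1.** Choose $N$ so large that the right side of (1) is at most $\epsilon^p$, and take $g$ from Lemma 3. Neither choice depends on $f$. Given $f\in\mathcal F_L$, take $T$ from Lemma 1 and use the prompt $\mathbf P_T$. ∎

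## 5 Limitation of Prompt Tuning without Positions

Wang et al. (2023) introduce the positional embedding in a lemma and leave it implicit in their theorem. The usual equivariance argument (compare Yun et al., 2020, Claim 1) shows that it has to be read as part of the statement.

**Proposition 1.** *Let $m\ge2$ and omit $\mathbf E$ from Definition 2. There is a constant map $f\in\mathcal F_L$ such that $d_p(g([\mathbf P,\cdot])_{:,m_p:},f)\ge\frac12$ for every network $g$ and every prompt $\mathbf P$ of any length.*

The proof is in Appendix A.4. Theorem 1 does not depend on it.

## 6 Conclusions

Universality of prompt tuning follows from a scalar lookup lemma, used twice, and one sum. The prompt needs no separate mechanism, because it is encoded like any other token. The attention weights need not depend on the input.

**Limitations.** The construction is not efficient. As in the original proof, the network stores every table. With $C=(N+1)^{dmN^{dm}}$ tables, our network has depth $O(d^2m\,C N^{dm})$, and its codes have on the order of $dC$ decimal digits. The one-token prompt likewise relies on high precision. We do not address the memorization bounds of Wang et al. (2023), or what prompts can achieve on a given pretrained model.

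## A Proofs of the Lemmas and the Proposition

### A.1 Proof of Lemma 1

Pick a point $\mathbf X_Q$ in each cell $Q$. Let $T(Q)$ be $f(\mathbf X_Q)$ with every entry rounded down to a multiple of $\delta$. If $u$ realizes $T$ and $\mathbf X\in Q$, then

$$\|u(\mathbf X)-f(\mathbf X)\|_p\le\|T(Q)-f(\mathbf X_Q)\|_p+L\|\mathbf X_Q-\mathbf X\|_p\le(dm)^{1/p}(L+1)\delta .$$

The intervals $I_a$ have total length $1-\delta$, so the inputs lying in no cell have volume at most $dm\,\delta$. For those inputs $\|u(\mathbf X)-f(\mathbf X)\|_p^p\le dm$, since both maps have entries in $[0,1]$. Integrating gives (1). ∎

### A.2 Proof of Lemma 2

A translation is a step, so we may assume that all the intervals lie in $(1,\infty)$. Number them from left to right. We construct $\phi$ by induction on $n$, with the extra property that it fixes every point of $[0,1]$.

For $n=0$, clip to $[0,1]$ by applying $t\mapsto t-\mathtt{ReLU}(t-1)$ and then $t\mapsto t+\mathtt{ReLU}(-t)$.

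For $n\ge1$, put $\alpha=\max\big([0,1]\cup J_1\cup\dots\cup J_{n-1}\big)$ and $\beta=\min J_n$, so that $\alpha<\beta$. Apply

$$t\mapsto t-\mathtt{ReLU}(t-\beta)=\min(t,\beta)\qquad\text{and then}\qquad t\mapsto t+\frac{y_n-\beta}{\beta-\alpha}\,\mathtt{ReLU}(t-\alpha).$$

Together these steps fix every $t\le\alpha$ and send every $t\ge\beta$ to $y_n$. Follow them by the chain for $J_1,\dots,J_{n-1}$. That chain takes values in $[0,1]$ and sends $J_k$ to $y_k$ for $k<n$. It also fixes every point of $[0,1]$, including $y_n$. The composition therefore has all the required properties. ∎

### A.3 Proof of Lemma 3

Give the tables distinct numbers $\pi_T\in[0,1)$ and put $\mathbf P_T=\pi_T\mathbf 1$. The points $\{\pi_T\}$ and the intervals $j+I_a$, for $1\le j\le m$ and $0\le a<N$, form a finite family $\mathcal J$ of disjoint compact intervals. Label the pairs $(i,J)\in\{1,\dots,d\}\times\mathcal J$ by distinct integers $\ell(i,J)=1,2,\dots$.

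*Encode.* Using Lemma 2 and (R), apply to each row $i$ a chain that equals $10^{-\ell(i,J)}$ on each $J\in\mathcal J$.

Suppose that the prompt is $\mathbf P_T$ and that $\mathbf X$ lies in the cell $Q$ with indices $(a_{ij})$. Entry $(i,j)$ of $[\mathbf P_T,\mathbf X]+\mathbf E$ becomes $10^{-\ell_{ij}}$, where

$$\ell_{i0}=\ell(i,\{\pi_T\}),\qquad \ell_{ij}=\ell(i,\ j+I_{a_{ij}})\quad(1\le j\le m).$$

A label determines its row $i$ and column $j$. It also determines $T$ if $j=0$, and $a_{ij}$ if $j\ge1$. Hence the $d(m+1)$ labels $\ell_{ij}$ are distinct, and as a set they determine $T$ and $Q$.

*Sum.* Apply (S). Entry $(i,j)$ becomes

$$z(T,Q,i,j)=10^{-\ell_{ij}}+\sum_{i'=1}^{d}\sum_{j'=0}^{m}10^{-\ell_{i'j'}} .$$

This terminating decimal has digit $2$ in place $\ell_{ij}$, digit $1$ in the other places $\ell_{i'j'}$, and digit $0$ elsewhere. Its nonzero places determine $(T,Q)$, and the place of the $2$ determines $(i,j)$. So the finitely many numbers $z(T,Q,i,j)$ are all distinct.

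*Decode.* Lemma 2, applied to single points, gives a chain $\psi:\mathbb R\to[0,1]$ with

$$\psi\big(z(T,Q,i,j)\big)=T(Q)_{ij}\qquad\text{for all }T,\ Q,\ i\text{ and }j\ge1 .$$

Apply $\psi$ to every row using (R).

The resulting network $g\in\mathcal T^{1,1,1}$ is continuous, has all output entries in $[0,1]$, and uses attention only in (S). It satisfies $g([\mathbf P_T,\mathbf X])_{:,1:}=T(Q)$ whenever $\mathbf X\in Q$. ∎

### A.4 Proof of Proposition 1

Let $f$ be the constant $\mathbf Y=[\mathbf 1,\mathbf 0,\dots,\mathbf 0]$. Let $\Pi$ be the permutation matrix exchanging the first two input columns, and write $u=g([\mathbf P,\cdot])_{:,m_p:}$. Every layer commutes with permutations of the columns, so without $\mathbf E$ we have $u(\mathbf X\Pi)=u(\mathbf X)\Pi$. The substitution $\mathbf X\mapsto\mathbf X\Pi$ then gives $d_p(u,\mathbf Y)=d_p(u,\mathbf Y\Pi)$. By the triangle inequality,

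$$2\,d_p(u,\mathbf Y)\ge\|\mathbf Y-\mathbf Y\Pi\|_p=(2d)^{1/p}\ge1 .\qquad∎$$
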